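# Existence thresholds for score matching and maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits an exponential family by solving a linear system, whereas maximum likelihood (ML) requires the partition function. For exponentials of polynomials of odd degree $d$ in $n$ variables, both methods are known to have polynomial sample complexity in the large-sample limit. We ask about the opposite extreme: how many samples does each estimator need in order to exist? For $d\ge3$ and $M=\binom{n+d}{d}$, we show: (1) The score matching estimator exists almost surely with $\lceil (M-1)/n\rceil$ samples, and never with fewer. (2) The corresponding threshold for ML is $\binom{n+d-1}{d-1}/(n+1)$, up to an additive $O(d^2n)$. (3) For fixed $d$, score matching therefore needs asymptotically $n/d$ times as many samples as ML. The first result rests on an analogue of the Alexander–Hirschowitz theorem for gradients without function values, which has no exceptional cases. The second rests on an approximate version of that theorem for nonnegative polynomials.

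## 1 Introduction

Score matching (Hyvärinen, 2005) estimates a density known up to normalization by fitting the gradient of its logarithm. Pabbaraju, Rohatgi, Sevekari, Lee, Moitra and Risteski (2023) exhibited a family on which this is provably useful. For odd $d$, their family $\mathcal P_{n,d,B}$ consists of the densities
$$p_\theta(x)\propto\exp\Big(-\sum_{i=1}^n x_i^{d+1}+\langle\theta,T(x)\rangle\Big),\qquad \|\theta\|_\infty\le B,$$
where $T(x)\in\mathbb R^{M-1}$ lists the monomials of degrees $1,\dots,d$. They proved that evaluating the likelihood is NP-hard for $d=7$ and polynomial $B$, while score matching and maximum likelihood both have asymptotic variance polynomial in $n$ and $B$.

Let $\hat{\mathbb E}$ denote the average over $N$ independent samples. The two objectives are
$$L_{\rm MLE}(\theta)=\hat{\mathbb E}\log p_\theta,\qquad L_{\rm SM}(\theta)=\hat{\mathbb E}\big[\Delta\log p_\theta+\tfrac12\|\nabla\log p_\theta\|^2\big].$$
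The second is quadratic, and its minimizer is computed by inverting $\hat{\mathbb E}[(JT)(JT)^\top]$, where $JT$ is the Jacobian of $T$. When is this matrix invertible? And does the likelihood have a maximizer any sooner?

We say that an estimator *exists* if its objective has a unique optimum over $\mathbb R^{M-1}$. When it does not, the problem constrained to $\|\theta\|_\infty\le B$ has an optimum on the boundary, however large $B$ is. Let $N_{\rm SM}$ and $N_{\rm MLE}$ be the least sample sizes at which the estimators exist almost surely. These do not depend on the true parameter.

Each sample contributes a matrix of rank $n$, so $N_{\rm SM}\ge(M-1)/n$. Such counts can be wrong: for quadratic energies the count gives $(n+3)/2$, and the truth is $n+1$. Our first result shows that the count is right in every higher degree.

**Theorem 1.1 (Threshold for score matching).** *For all $n\ge1$ and odd $d\ge3$,*
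$$N_{\rm SM}=\left\lceil\frac{M-1}{n}\right\rceil .$$
*With fewer samples the estimator never exists.*

The main idea is to send samples to infinity at different speeds, so that each group constrains one homogeneous part of the energy. This reduces the problem to cubics. There the failure of the count for quadratics leaves $\binom n2$ extra constraints, which we absorb by placing most samples in a subspace of codimension two.

For maximum likelihood, let $r=\big\lceil\binom{n+d-1}{d-1}/(n+1)\big\rceil$, increased by one if $d=5$ and $n\in\{2,3,4\}$. For $d\geq5$, this is the generic Waring rank of forms of degree $d-1$ in $n+1$ variables.

**Theorem 1.2 (Threshold for maximum likelihood).** *If $d=3$, then $N_{\rm MLE}=n+1$. For odd $d\ge5$,*
$$r-d(d+1)(n+1)<N_{\rm MLE}\le r .$$

The work is in the lower bound, which requires nonnegative polynomials with nearly $r$ zeros that can all be moved independently. We obtain the zeros one at a time, by passing to the boundary of the cone of nonnegative polynomials with the zeros found so far.

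For fixed odd $d\ge3$ and $n\to\infty$, the theorems give
$$N_{\rm SM}\sim\frac{n^{d-1}}{d!},\qquad N_{\rm MLE}\sim\frac{n^{d-2}}{(d-1)!},\qquad \frac{N_{\rm SM}}{N_{\rm MLE}}\sim\frac nd .$$
For cubic energies in $100$ variables, the thresholds are $1769$ and $101$.

### 1.1 Discussion and related work

**Score matching:** Koehler, Heckett and Risteski (2022) related its asymptotic efficiency to isoperimetry. For polynomial energies, Smedira et al. (2026) proved polynomial finite-sample bounds for structure learning, and Iwasaki et al. (2026) built a filtering method that assumes the score matching system is nonsingular. Theorem 1.1 determines exactly when that system is nonsingular for empirical moments. It concerns existence, and makes no claim about accuracy near the threshold.

**Existence thresholds:** These have been studied mainly for Gaussian models. Forbes and Lauritzen (2015) raised the question for score matching in linear concentration models. Gross and Sullivant (2018) identified the score matching threshold of a graph with its generic completion rank. Blekherman and Sinn (2019) showed that this can exceed the ML threshold.

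**Polynomial interpolation:** The theorem of Alexander and Hirschowitz (1995) prescribes a value and a gradient at each point. Brambilla and Ottaviani (2011) allow a value and some generic directional derivatives. Both results have exceptions in degrees three and four. Omitting the values raises the relevant number of points from about $M/(n+1)$ to about $M/n$, beyond the range these theorems settle. Arredondo and Muciño-Raymundo (2022) studied polynomials determined by their critical points in the plane. Our limiting arguments are in the spirit of the Horace method of Alexander and Hirschowitz. Restricting cubics to a subspace of small codimension is an idea of Brambilla and Ottaviani (2008).

**Zeros of nonnegative polynomials:** Blekherman, Iliman and Kubitzke (2015) showed that nonnegative forms of degree $2\ell$ in $n+1$ variables with up to $\binom{n+\ell}{\ell}-n-1$ generic zeros span all forms singular at those points. Their certificates are sums of squares, which cannot vanish at $\binom{n+\ell}{\ell}$ generic points. Theorem 4.1 raises the number of zeros from order $n^\ell$ to order $n^{2\ell-1}$, with the optimal leading constant. Its conclusion holds on a nonempty open set of configurations, rather than for all generic ones.

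Lemmas 3.9 and 4.2 use a stationarity argument from the theory of secant varieties (Ådlandsvik, 1987). Taveira Blomenhofer and Casarotti (2023) combined that argument with irreducibility of a group representation, as we do in Lemma 4.3.

## 2 Preliminaries

**Polynomial notation:** Let $\mathcal V_d$ be the space of real polynomials in $n$ variables of degree at most $d$ with zero constant term, and let $m_d=\dim\mathcal V_d$. Let $\mathcal H_d$ be the subspace of forms of degree $d$. For $f\in\mathcal V_d$, write $f^{\rm top}$ for its component in $\mathcal H_d$. For a space $W$ of polynomials and a tuple $X$ of points, set
$$W(X)=\{f\in W:\nabla f(x)=0\text{ for all }x\in X\}.$$

**Genericity:** A property is *generic* if it holds outside the zero set of a nonzero polynomial. We say that $W$ has *maximal rank* if, for every $N$, generic $N$-tuples satisfy
$$\dim W(X)=\max(\dim W-Nn,0).$$
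It suffices to check the floor and ceiling of $\dim W/n$. We repeatedly use *semicontinuity*: a small perturbation of a homogeneous linear system cannot increase the dimension of its solution space. Thus one tuple, or a limit of the linear systems given by tuples, bounds the generic dimension from above.

**Theorem 2.1 (Alexander and Hirschowitz, 1995).** *Let $d\ge3$, and let $H(b)$ be the codimension of $\mathcal H_d(Y)$ in $\mathcal H_d$ for a generic $b$-tuple $Y$ in $\mathbb R^n$. Then $H(b)=\min(bn,\dim\mathcal H_d)$, unless*
$$(n,d,b)\in\{(3,4,5),(4,4,9),(5,4,14),(5,3,7)\}.$$
*In these cases $\mathcal H_d(Y)$ is one-dimensional. In the first three it is spanned by the square of the quadratic form vanishing on $Y$.*

**Existence criteria:** Score matching fails when the samples can all be made stationary points of a nonconstant energy. Maximum likelihood fails when they can all be made ground states.

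**Lemma 2.2.** *Given samples $X$, the score matching estimator exists if and only if $\mathcal V_d(X)=0$. The MLE exists if and only if no nonzero nonnegative polynomial of degree at most $d-1$ vanishes on $X$.*

*Proof.* The quadratic part of $L_{\rm SM}$ is $\frac12\hat{\mathbb E}\|\nabla\langle\theta,T\rangle\|^2$, which gives the first claim.

The family with $\theta\in\mathbb R^{M-1}$ is regular and minimal. Hence the MLE exists exactly when $\hat{\mathbb E}T$ is interior to the convex hull of $T(\mathbb R^n)$ (Brown, 1986, Theorem 5.5). A supporting hyperplane at $\hat{\mathbb E}T$ is a nonzero polynomial $f\ge0$ of degree at most $d$ with $\hat{\mathbb E}f=0$. Such a polynomial has even degree. ∎

## 3 Existence Threshold of Score Matching

By Lemma 2.2, Theorem 1.1 follows from the next result, in which $d$ may have either parity.

**Theorem 3.1.** *For all $n\ge1$ and $d\ge3$, the space $\mathcal V_d$ has maximal rank.*

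We first show how to raise the degree, and then treat cubics. A few small cases are deferred to Appendix A.

### 3.1 Raising the degree

A distant point constrains only the top-degree part of a polynomial.

**Lemma 3.2.** *Let $W\subseteq\mathcal V_d$ be a subspace and $Y$ a tuple. For all small $t>0$,*
$$\dim W(Y/t)\le\dim\{f\in W:f^{\rm top}\in\mathcal H_d(Y)\}.$$

*Proof.* We have $t^{d-1}\nabla f(y/t)\to\nabla f^{\rm top}(y)$. Apply semicontinuity. ∎

Since $n$ need not divide $m_{d-1}$, one point has to be shared between two degrees. The next lemma handles its contribution to the higher degree.

**Lemma 3.3.** *Fix $p\ne0$ and a subspace $D\subseteq\mathbb R^n$. For a generic $b$-tuple $Y$, the forms $F\in\mathcal H_d(Y)$ with $\nabla F(p)\perp D$ have codimension $\min(H(b)+\dim D,\,H(b+1))$ in $\mathcal H_d$.*

*Proof.* The codimension cannot be larger, and we may assume $\mathcal H_d(Y)\ne0$. Take a generic $(b+1)$-tuple and move its last point to $p$ by a linear map. Then $G=\{\nabla F(p):F\in\mathcal H_d(Y)\}$ has dimension $H(b+1)-H(b)$. Some such $F$ has $F(p)\ne0$, so Euler's identity gives $p\notin G^\perp$.

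Replacing $Y$ by $gY$, where $gp=p$, replaces $G^\perp$ by $gG^\perp$. This can be any subspace of the same dimension not containing $p$. We can therefore put $G$ in general position with respect to $D^\perp$, and then $\nabla F(p)\perp D$ imposes $\min(\dim D,\dim G)$ conditions. ∎

**Lemma 3.4.** *Let $d\ge4$ and $(n,d)\ne(5,4)$. If $\mathcal V_{d-1}$ has maximal rank, so does $\mathcal V_d$.*

*Proof.* Put $s=\lceil m_{d-1}/n\rceil$ and $\delta=sn-m_{d-1}$. Fewer than $s$ generic points impose independent conditions already on $\mathcal V_{d-1}$, so let $N=s+b$ with $b\ge0$. For a generic $(s-1)$-tuple $X$, this independence gives
$$\mathcal V_d(X)=K\oplus\sigma(\mathcal H_d),$$
where $K=\mathcal V_{d-1}(X)$ has dimension $n-\delta$, and $\sigma$ is linear with $(\sigma F)^{\rm top}=F$.

For generic $p$ and all small $t>0$, the map $f\mapsto\nabla f(p/t)$ is injective on $K$. Let $E_t$ be its image. Taking top parts identifies $\mathcal V_d(X,p/t)$ with
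$$\{F\in\mathcal H_d:t^{d-1}\nabla(\sigma F)(p/t)\in E_t\}.$$
Along a sequence $t\to0$, the spaces $E_t$ converge to some $E$, and the condition becomes $\nabla F(p)\in E$. Apply Lemma 3.3 with $D=E^\perp$, then semicontinuity and Lemma 3.2. The generic dimension for $N$ points is at most
$$\dim\mathcal H_d-\min(H(b)+\delta,H(b+1)).$$

We need the minimum to equal $\min(bn+\delta,\dim\mathcal H_d)$. This follows from Theorem 2.1 unless $b$ or $b+1$ is exceptional. In the remaining cases $d=4$ and $\delta=2$. For $n=3$ and $b=4,5$, the minimum is $14,15$. For $n=4$ and $b=8,9$, it is $34,35$. These are the required values. ∎

### 3.2 Cubics

For the rest of this section, let $W$ be the span of all cubic monomials other than $x_i^2x_j$ with $j<i$. Its dimension is
$$\dim W=n+\binom n2+\binom n3=\frac{n(n^2+5)}6=m_3-n(n+1).$$
As shown at the end of the section, $W$ is what remains of $\mathcal V_3$ after $n+1$ points are placed at widely separated scales.

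**Proposition 3.5.** *The space $W$ has maximal rank.*

Lemma A.1 covers $n\le4$, so assume $n\ge5$. Define an integer $u$ and a set of indices $A$ as follows.

| Case | $u$ | $A$ |
|---|---|---|
| $n\not\equiv2\pmod3$ and $n\ne7$ | $n(n-1)/6$ | $\emptyset$ |
| $n\equiv2\pmod3$ | $(n^2-n-2)/6$ | $\{(n+7)/3\}$ |
| $n=7$ | $6$ | $\{4,7\}$ |

With $\rho=\sum_{a\in A}(a-3)$, each case satisfies $u(n-2)+\rho=\binom n3$.

Define vectors in $\mathbb R^2$ by $c_1=(1,0)$, $c_2=(0,1)$, $c_a=0$ for $a\in A$, and $c_i=(1,i)$ for all other $i$. Let $z(x)=\sum_ix_ic_i$ and $L=\ker z$. We place $u$ points in $L$, one at $e_1$, and the rest outside $L$. The points in $L$ eliminate the restriction to $L$.

**Lemma 3.6.** *For a generic $u$-tuple $Y$ in $L$, every $F\in W(Y)$ vanishes on $L$.*

*Proof.* Cubic forms on $L$ have dimension $\binom n3$. For $a\in A$, we have $e_a\in L$ and $\nabla F(e_a)\perp D_a$, where $D_a=L\cap\operatorname{span}(e_1,\dots,e_{a-1})$ has dimension $a-3$. For $n\ne7$, the claim follows from Theorem 2.1 and Lemma 3.3, applied in $L$.

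For $n=7$, Lemma 3.3 shows that the conditions at $Y$ and $e_7$ leave a single cubic $G$ on $L$, up to scale. It does not vanish on $D_7=L\cap\{x_7=0\}$, since otherwise $G/x_7$ would be a nonzero quadratic form singular at six generic points of $L$. Now move $Y$ by a generic element of $GL(D_7)$, extended to fix $e_7$. The vector $e_4$ and the line $D_4$ are independent in $D_7$, so the transformed cubic violates the condition at $e_4$. ∎

It remains to study $R=\{F\in W(e_1):F|_L=0\}$. In the coordinates $z_1,x_2,\dots,x_n$, one sees that a cubic singular at $e_1$ and vanishing on $L$ has a unique expression
$$F=z\cdot q,\qquad q=\sum_{2\le j\le i}Q_{ij}x_ix_j,\qquad Q_{ij}\in\mathbb R^2 .$$
It lies in $W$ exactly when
$$c_1\cdot Q_{ii}=0\quad(i\ge2),\qquad c_j\cdot Q_{ii}+c_i\cdot Q_{ij}=0\quad(2\le j<i).\tag{1}$$
For $i\notin A$, these equations leave one free scalar in each of $Q_{i2},\dots,Q_{ii}$. For $a\in A$, they say only that $Q_{aa}=0$. Hence
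$$\dim R=\binom n2+\rho=\dim W-n-u(n-2).$$

**Lemma 3.7.** *If $2s\le n-1-|A|$, then $\dim R(X)=\dim R-sn$ for a generic $s$-tuple $X$.*

*Proof.* Choose $2s$ indices in $\{2,\dots,n\}\setminus A$. Pair the smallest with the largest, the second smallest with the second largest, and so on. For each pair $i<i'$, take a generic point $p$ in $\operatorname{span}(e_1,e_i,e_{i'})$. We show that the gradients at these points can be prescribed arbitrarily.

The restriction of $F$ to this span depends only on the three free scalars in $Q_{ii},Q_{i'i},Q_{i'i'}$. It ranges over the combinations of $x_i^3,\ x_i^2x_{i'},\ x_{i'}^3,\ x_1x_ix_{i'}$ that vanish on the intersection with $L$. After rescaling the three coordinates, that intersection is spanned by $(1,1,1)$, and a basis is
$$x_i^2x_{i'}-x_i^3,\qquad x_{i'}^3-x_i^3,\qquad x_1x_ix_{i'}-x_i^3 .$$
Their Jacobian determinant is nonzero. Different pairs use different free scalars, so we can prescribe these three partial derivatives at every point simultaneously.

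To adjust the other derivatives, put $\omega_k=\det(c_k,z)$ for $k\notin A$ and $\omega_k=z_1$ for $k\in A$. By (1), $R$ contains $\omega_{\max(i,k)}x_ix_k$ for all distinct $i,k\ge2$. Suppose $i$ belongs to the pair of $p$. If $k$ belongs to no pair, adding this cubic changes $\partial_kF(p)$ and no other derivative at our points.

Finally, consider pairs $i<k<k'<i'$, with points $p$ and $p'$ respectively. The four cubics that use one index from each pair affect only $\partial_kF(p),\partial_{k'}F(p),\partial_iF(p'),\partial_{i'}F(p')$. Up to sign, the resulting $4\times4$ determinant is
$$p_ip_{i'}p'_kp'_{k'}\;\omega_{i'}(p)\,\omega_{i'}(p')\,\det(c_k,c_{k'})\,\det(z(p),z(p')),$$
which is nonzero. ∎

At a point $y\in L$, the condition $\nabla(z\cdot q)(y)=0$ consists of the two equations $q(y)=0$. These could become redundant if many of the maps $q|_L$ pointed in a common direction. The next lemma bounds how many can.

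**Lemma 3.8.** *Let $s\ge1$, with $s\ge2$ if $n=7$. For all $X$ in a nonempty open set of $s$-tuples:*

1. *The map $F\mapsto q|_L$ is injective on $R(X)$.*
2. *For every nonzero $\zeta\in\mathbb R^2$, the space of $F\in R(X)$ with $\zeta\cdot q|_L=0$ has dimension at most $n-3+\rho$. If $n=7$, its dimension is at most $6$.*

*Proof.* By semicontinuity and compactness of the set of directions $\zeta$, it suffices to prove the claims for $R(e_2)$, or for $R(e_2,e_3)$ when $n=7$.

For $F\in R(e_2)$, we have $Q_{22}=0$ and $Q_{i2}=(\beta_i,0)$ for some scalars $\beta_3,\dots,\beta_n$. By (1), $Q_{ii}=(0,-\beta_i)$ for $i\ge3$ outside $A$.

If $\zeta\cdot q$ vanishes on $L$, it is divisible by $z_2$. Comparing the terms containing $x_2$ gives
$$\zeta\cdot q=\zeta_1z_2\sum_{i\ge3}\beta_ix_i .\tag{2}$$
The coefficients of $x_i^2$ and $x_ix_a$ in (2), together with (1), give two facts for $i\ge3$ outside $A$:

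- (a) $(i\zeta_1+\zeta_2)\beta_i=0$.
- (b) If $\zeta$ is parallel to $c_i$, then $\beta_a=0$ for every $a\in A$ with $a<i$.

For $3\le j<i$, the vector $\beta$ determines both $\zeta\cdot Q_{ij}$ and $c_i\cdot Q_{ij}$. So it determines $Q_{ij}$, except for at most one scalar when $i\in A$ or $c_i$ is parallel to $\zeta$.

Let $n\ne7$. If $\zeta$ is parallel to no nonzero $c_i$ with $i\ge3$, the dimension is at most $1+|A|+\rho$. If it is parallel to such a $c_i$, then (a) forces $\beta_j=0$ for all $j\notin A$, and the dimension is at most $|\{a\in A:a>i\}|+(i-3)+\rho$. Both bounds are at most $n-3+\rho$.

Let $n=7$. The point $e_3$ gives $\beta_3=0$ and $c_3\cdot Q_{i3}=0$ for $i>3$. Thus $Q_{i3}$ is determined unless $\zeta$ is parallel to $c_3$, in which case (2) gives $\beta_4=\beta_7=0$. Besides one scalar in each of $Q_{74},Q_{75},Q_{76}$, the possible free scalars are as follows.

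| Direction of $\zeta$ | Free scalars |
|---|---|
| $c_3$ | one in each of $Q_{43},Q_{73}$ |
| $c_5$ | $\beta_7$, and one in $Q_{54}$ |
| $c_6$ | $\beta_7$, and one in each of $Q_{64},Q_{65}$ |
| any other | $\beta_4$, $\beta_7$, and at most one of $\beta_5,\beta_6$ |

The total is at most $6$.

Finally, if $q|_L=0$, then (2) holds for every $\zeta$. Taking $\zeta=c_n$, or $\zeta=c_3$ when $n=7$, gives $\beta=0$. Hence $q=0$. ∎

Call a space of polynomial maps into $\mathbb R^2$ *thin* if $\det(q,q')$ vanishes identically for all its members $q,q'$. Large thin subspaces are the only obstruction to independence.

**Lemma 3.9.** *Let $K$ be a space of polynomial maps $L\to\mathbb R^2$ of finite dimension $\kappa$, whose thin subspaces all have dimension at most $(\kappa+1)/2$. Then the members of $K$ vanishing at $u$ generic points form a space of dimension $\max(\kappa-2u,0)$.*

*Proof.* Write $K[Y]$ for the members vanishing on $Y$. A generic point lowers the dimension of a space that is not thin by two, and that of a nonzero thin space by one. Let $t$ be least such that $K[Y]$ is thin for generic $t$-tuples. Its dimension is $\kappa-2t$, and we are done if this is at most one.

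Suppose $\kappa-2t\ge2$. Every nonzero $q\in K$ lies in a unique maximal thin subspace, namely $\{q':\det(q,q')=0\}$. For a generic $(t+1)$-tuple, the thin spaces of its $t$-subtuples share a nonzero element. So the maximal thin subspace $\Theta$ containing $K[Y]$ is unchanged when one point of $Y$ is exchanged for another generic point. Exchanging all the points in turn shows that $\Theta$ does not depend on the generic tuple $Y$. Therefore
$$\dim\Theta=(\kappa-2t)+t\ge\kappa/2+1,$$
a contradiction. ∎

**Proof of Proposition 3.5.** Let $b$ be the floor or ceiling of $(n^2+5)/6$, setting aside $(n,b)=(6,6)$. Write $b=1+s+u$, and put
$$\kappa=\dim R-sn=\dim W-bn+2u.$$
Let $\tau$ be the larger of $n-2$ and the bound in Lemma 3.8. For small $n$, the values are as follows.

| $n$ | $s$ | $\kappa$ | $\tau$ |
|---|---|---|---|
| 5 | 1 | 6 | 3 |
| 6 | 1 | 9 | 4 |
| 7 | 2 | 12 | 6 |
| 8 | 1 or 2 | 22 or 14 | 7 |

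For $n\ge9$, the inequality $b\le(n^2+5)/6+2/3$ and the definition of $u$ give
$$1\le s\le\frac{n+5}6,\qquad\kappa\ge\frac{n^2-3n-2}3,\qquad\tau\le\frac{4n-11}3 .$$
In every case, Lemmas 3.7 and 3.8 apply and $\kappa\ge2\tau-1$. Choose $X$ satisfying both lemmas, and let $K=\{q|_L:F\in R(X)\}$, a space of dimension $\kappa$.

By unique factorization, a thin subspace of $K$ consists of polynomial multiples of one pair of coprime forms of equal degree. If that degree is positive, the subspace has dimension at most $\dim L=n-2$. If it is zero, Lemma 3.8 applies. So thin subspaces have dimension at most $\tau$. For a generic $u$-tuple $Y$ in $L$, Lemmas 3.6 and 3.9 now give
$$\dim W(e_1,X,Y)=\max(\kappa-2u,0)=\max(\dim W-bn,0).$$

For $n=6$, we have shown that the $42$ conditions at seven generic points have rank $41$, so they satisfy exactly one linear relation. If six generic points gave dependent conditions, this relation would omit each of the seven points, which is impossible. This settles $(n,b)=(6,6)$. ∎

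**Proof of Theorem 3.1.** Let $X_t=(0,t^{-1}e_1,\dots,t^{-n}e_n)$. A cubic $f$ lies in $\mathcal V_3(X_t)$ exactly when it has no linear part and the Hessian of its quadratic part has $i$-th column $-t^{-i}\nabla f^{\rm top}(e_i)$. Writing brackets for coefficients, this matrix is symmetric exactly when
$$[x_i^2x_j]f^{\rm top}=t^{i-j}\,[x_ix_j^2]f^{\rm top}\qquad(j<i).$$
Thus taking top parts identifies $\mathcal V_3(X_t)$ with a space that converges to $W$ as $t\to0$. In particular, $X_t$ imposes $n(n+1)$ independent conditions. By Proposition 3.5 and Lemma 3.2, $\mathcal V_3$ has maximal rank. Lemma 3.4, together with Lemma A.2 for $(n,d)=(5,4)$, gives all higher degrees. ∎

## 4 Existence Threshold of Maximum Likelihood

Fix odd $d\ge5$. Put $k=d-1$, $V=\mathbb R^{n+1}$ and $S=\operatorname{Sym}^kV$. For a tuple $p=(p_1,\dots,p_N)$ in $V$, let $\mathcal F(p)$ be the cone of nonnegative forms of degree $k$ that vanish at every $p_j$.

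**Theorem 4.1.** *If $N\le\lceil\dim S/(n+1)\rceil-d(d+1)(n+1)$, then*
$$\dim\mathcal F(p)=\dim S-N(n+1)$$
*for all $p$ in a nonempty open subset of $V^N$.*

We regard a form $f$ as the linear functional on $S$ with $\langle f,y^k\rangle=f(y)$. Then $\nabla f(y)=0$ exactly when $f$ annihilates $\mathcal T_y=y^{k-1}V$. For a set or tuple $P$, write $\mathcal T_P=\sum_{y\in P}\mathcal T_y$. The proof is by induction on $N$. For the step from $N$ to $N+1$, we assume throughout that
$$N+d(d+1)(n+1)<\frac{\dim S}{n+1}.\tag{3}$$
This forces $n\ge3$.

A form on the boundary of $\mathcal F(p)$ typically has a new zero $y$, but we cannot choose where it appears. We must therefore control $\mathcal T_y\cap\mathcal T_p$ for *every* $y$, whereas Theorem 2.1 controls it only for generic $y$. The next four lemmas do this.

An *$(a,b)$-configuration* consists of $a$ vectors and $b$ two-dimensional subspaces of $V$. Its *span* $\Sigma$ is the sum of $\mathcal T_y$ over all $y$ among the vectors or in the subspaces. A two-dimensional subspace $\Lambda$ contributes $\operatorname{Sym}^{k-1}(\Lambda)V$, so $\dim\Sigma\le(a+kb)(n+1)$.

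**Lemma 4.2.** *Fix subspaces $Z,U\subseteq S$, and let $\ell=\dim Z-1$. Suppose $Z\cap(U+\Sigma)\not\subseteq U$ for generic $(a,b)$-configurations. Then some fixed $w\in Z\setminus U$ lies in $U+\Sigma$ for generic $(a+\ell,b+\ell)$-configurations.*

*Proof.* The generic dimension of $Z\cap(U+\Sigma)$ for $(a+i,b+i)$-configurations is nondecreasing in $i$ and lies between $1$ and $\ell+1$. So it is the same at $i$ and $i+1$ for some $i\le\ell$. For this $i$, adding a generic member to the configuration does not change the intersection. Neither, therefore, does exchanging a member. Exchanging all members in turn shows that the intersection is a fixed subspace, and we choose $w$ in it. ∎

**Lemma 4.3.** *Fix a linearly independent set $P\subset V$ and a subspace $Z\subseteq S$ of dimension at most $n+1$. If $a\le N$ and $b\le n$, then generic $(a,b)$-configurations satisfy $Z\cap(\mathcal T_P+\Sigma)\subseteq\mathcal T_P$.*

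*Proof.* Suppose not, so that the inclusion fails generically. Consider the elements of $S$ that lie in $\mathcal T_P+\Sigma$ for generic $(a+n,b+n)$-configurations. By Lemma 4.2, they form a subspace strictly larger than $\mathcal T_P$. This subspace is invariant under diagonal maps in a basis extending $P$, so it contains a monomial $\mu\notin\mathcal T_P$ in that basis.

Let $P'$ consist of the at most $k$ elements of $P$ that divide $\mu$. A linear map fixing the basis vectors that divide $\mu$ can move the other basis vectors to generic positions. Hence $\mu\in\mathcal T_{P'}+\Sigma$ for generic $(a+2n+1,b+n)$-configurations. So $\Sigma$ meets the space $\mathbb R\mu+\mathcal T_{P'}$ nontrivially, and this space has dimension at most $k(n+1)+1$.

Apply Lemma 4.2 again, with $U=0$. Some fixed nonzero element lies in the span of generic $(N+\ell,\ell)$-configurations, where $\ell=(k+2)(n+1)$. The elements with this property form a $GL(V)$-invariant subspace. Since $S$ is irreducible, this subspace is $S$. Thus $\dim S\le(N+(k+1)\ell)(n+1)$, contradicting (3). ∎

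We now pass from one subspace $Z$ to a family. The idea is that an $n$-parameter family can constrain a generic tuple in at most $n$ directions, which the two-dimensional subspaces can accommodate. We use the defect form of Rado's theorem (Rado, 1942; Perfect, 1969). Given finitely many subspaces $E_i$ of a vector space, the largest number of independent vectors chosen from distinct $E_i$ is
$$\min_I\Big(|I|+\dim\sum_{i\notin I}E_i\Big).$$

**Lemma 4.4.** *Fix $p_1\ne0$ and a semialgebraic family of subspaces $Z_y\subseteq S$ of dimension at most $n+1$, with a parameter space of dimension at most $n$. For generic $p_2,\dots,p_N$ and every $y$, there is a linearly independent set $P\subseteq\{p_1,\dots,p_N\}$ containing $p_1$ such that $Z_y\cap\mathcal T_p\subseteq\mathcal T_P$.*

*Proof.* Restrict attention to tuples in which every set of at most $n+1$ vectors is independent. Suppose the lemma fails. By semialgebraic dimension counting, there is one value of $y$ for which the conclusion fails on a submanifold $\mathcal M\subseteq V^{N-1}$ of codimension $c\le n$.

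Shrink $\mathcal M$ so that, for every $J\subseteq\{2,\dots,N\}$, its projection to $V^J$ has constant rank. Write this rank as $(n+1)|J|-c(J)$. Choose $J$ maximizing $c(J)-|J|$, so that $|J|\le c(J)\le n$. Let $\mathcal M'\subseteq V^{J^c}$ be a nonempty fiber of this projection, a submanifold of codimension $c'=c-c(J)$.

Fix a point of $\mathcal M'$, and let $E_i$ be the image of the $i$-th copy of $V$ in the normal space there. For $I\subseteq J^c$, the sum $\sum_{i\in J^c\setminus I}E_i$ has codimension $c(J\cup I)-c(J)\le|I|$. By Rado's theorem, there are a set $I$ of $c'$ indices and vectors $v_i$, for $i\in I$, whose images form a basis of the normal space.

The affine subspace through our point in these directions meets $\mathcal M'$ transversally, so all nearby affine subspaces meet it too. Thus, for an open set of choices of $(q_j)_{j\in J^c}$ and $(v_i)_{i\in I}$, some point of $\mathcal M'$ has $p_i\in\operatorname{span}(q_i,v_i)$ for $i\in I$, and $p_j=q_j$ for the other $j\in J^c$. For a generic such choice, apply Lemma 4.3 with $P=\{p_1\}\cup\{p_j:j\in J\}$. The conclusion then holds at this point of $\mathcal M$, a contradiction. ∎

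The problem now involves only linearly independent points, where we can compute with monomials.

**Lemma 4.5.** *For generic $p\in V^N$, the following hold.*

1. *If $y$ is proportional to no $p_j$, then $\dim(\mathcal T_y\cap\mathcal T_p)\le1$. The intersection is zero unless $y$ lies in the span of two of the $p_j$.*
2. *For nonzero $v\in p_j^\perp$, let $Z_{j,v}=p_j^{k-2}v\,p_j^\perp+\mathbb R\,p_j^{k-3}v^3$, a space of dimension $n+1$. Then $\dim(Z_{j,v}\cap\mathcal T_p)\le1$. The intersection is zero for all but finitely many directions $v$.*

*Proof.* By Lemma 4.4, we may replace $\mathcal T_p$ by $\mathcal T_P$ for an independent subset $P$, which contains $p_j$ in part 2. Extend $P$ to a basis $t_0,\dots,t_n$. Then $\mathcal T_P$ is spanned by the monomials in which some element of $P$ has exponent at least $k-1$. Recall that $k\ge4$.

For part 1, suppose $y^{k-1}w\in\mathcal T_P$ with $w\ne0$. Let $I$ be the support of $y$, and rescale the basis so that $y=\sum_{i\in I}t_i$. The product has degree at least $k-1$ in each such $t_i$, so each is a multiple of an element of $P$. Hence $|I|\ge2$.

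Take distinct $i,i'\in I$. For $l\notin I$, the coefficient of $t_i^{k-2}t_{i'}t_l$ gives $w_l=0$. The coefficient of $t_i^{k-2}t_{i'}^2$ gives $(k-2)w_i+2w_{i'}=0$. These equations force $w=0$ if $|I|\ge3$, and leave at most one dimension if $|I|=2$.

For part 2, take $t_0=p_j$. Modulo $\mathcal T_{p_j}$, which meets $Z_{j,v}$ trivially, the elements of $Z_{j,v}$ are
$$t_0^{k-2}v'w+\alpha\,t_0^{k-3}v'^3 .$$
Here $v'$ is the projection of $v$ along $t_0$ to $\operatorname{span}(t_1,\dots,t_n)$, and $w$ lies in that span. No monomial of the first term lies in $\mathcal T_P$, so membership requires $w=0$. If $\alpha\ne0$, it also requires $v'$ to be proportional to an element of $P$. ∎

**Proof of Theorem 4.1.** Let $\Omega_N$ be the semialgebraic set of tuples with $\dim\mathcal F(p)=\dim S-N(n+1)$. The case $N=0$ holds because the cone of nonnegative forms has interior. Assume (3), and that $\Omega_N$ has interior.

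Fix a generic $p\in\Omega_N$. By Lemma 4.5(1), applied to shorter tuples, the space $\mathcal T_p^\perp$ has dimension $\lambda=\dim S-N(n+1)$. Inside it, $\mathcal F(p)$ is a full-dimensional closed convex cone containing no line. Its boundary therefore has dimension $\lambda-1$.

Suppose $f\in\mathcal F(p)$ vanishes only on the lines $\mathbb Rp_j$, and its Hessian at each $p_j$ is positive definite on $p_j^\perp$. Then every small perturbation of $f$ within $\mathcal T_p^\perp$ is nonnegative, by Taylor expansion near the zeros and compactness on the rest of the sphere. So each boundary form is of one of three kinds.

**Case I.** The Hessian at some $p_j$ has a null vector $v\in p_j^\perp$. Since $f(p_j+tv)\ge0$, the coefficient of $t^3$ also vanishes. Thus $f$ annihilates $Z_{j,v}$. By Lemma 4.5(2), these forms make up a set of dimension at most
$$\max\big((n-1)+\lambda-(n+1),\ \lambda-n\big)=\lambda-2 .$$

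**Case II.** The form has a new zero $y$ in the span of two of the $p_j$. It then annihilates $\mathcal T_y$. By Lemma 4.5(1), these forms make up a set of dimension at most $1+\lambda-n\le\lambda-2$.

**Case III.** The form has a new zero $y$ outside these spans. For every such $y$, Lemma 4.5(1) gives $\dim\mathcal F(p,y)\le\lambda-n-1$.

The forms in Case III must account for dimension $\lambda-1$. The direction of $y$ has only $n$ parameters, so $\dim\mathcal F(p,y)=\lambda-n-1$ for a set of $y$ with interior. This holds for generic $p\in\Omega_N$, so $\Omega_{N+1}$ has interior. ∎

**Proof of Theorem 1.2.** The zero set of a nonzero nonnegative quadratic lies in a hyperplane, and every hyperplane is such a zero set. With Lemma 2.2, this settles $d=3$.

Let $d\ge5$. A nonnegative polynomial vanishing at the samples homogenizes to a form of degree $k$ that is singular at every $(1,x^{(j)})$. For $N\ge r$, Theorem 2.1 shows that almost surely the only such form is zero. Hence $N_{\rm MLE}\le r$.

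For the lower bound, we may assume that $N=r-d(d+1)(n+1)$ is positive, which excludes the exceptional values of $r$. The set $\Omega_N$ has interior and is invariant under rescaling each vector. So it contains $((1,x^{(j)}))_{j\le N}$ for an open set of samples. This set has positive probability under every $p_\theta$, and on it the MLE does not exist. ∎

## 5 Conclusion

For polynomial energies of degree at least three, the score matching estimator exists as soon as the samples supply as many gradient coordinates as there are parameters. The maximum likelihood estimator exists with asymptotically $d/n$ times as many samples, because only nonnegative polynomials can obstruct it.

Two questions remain open. For $d\ge5$, we have located $N_{\rm MLE}$ only up to $O(d^2n)$, and we conjecture that it equals $r$. Also, our lower bound gives failure of the MLE with positive probability, which may be very small. Unlike the threshold for score matching, the sample size at which the MLE exists with high probability may depend on $\theta$.

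## Appendix A: Technical Details for Section 3

**Lemma A.1.** *For $n\le4$, the space $W$ of Section 3.2 has maximal rank.*

*Proof.* The point $e_1$ removes the $n$ monomials divisible by $x_1^2$. This settles $n=1$. For $n=2$, it leaves $x_2^3$, which $e_2$ removes.

For $n=3,4$, take the second point to be $e_2+te_3$. Divide its $x_1$-derivative condition by $t$ and let $t\to0$. The limiting conditions remove $n$ further monomials: $x_1x_2x_3$ and those divisible by $x_2^2$. For $n=3$, this leaves $x_3^3$, which $e_3$ removes. For $n=4$, it leaves
$$x_3^3,\quad x_3^2x_4,\quad x_1x_3x_4,\quad x_2x_3x_4,\quad x_4^3,\quad x_1x_2x_4 .$$
The first four have independent gradients at $(1,1,1,1)$, so this point imposes four conditions. A vanishing gradient at $(1,1,0,1)$ forces the last two coefficients to be zero. Together, these two points leave nothing. ∎

**Lemma A.2.** *For $n=5$, the space $\mathcal V_4$ has maximal rank.*

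*Proof.* Since $m_4=125$, we must show that $\mathcal V_4(X)=0$ for some $25$-tuple $X$.

By Proposition 3.5, $W(y_1,\dots,y_5)=0$ for some five points. Let $X'$ consist of $X_t$ and large multiples of $y_1,\dots,y_4$, with $t$ small. By semicontinuity, $f\mapsto\nabla f^{\rm top}(y_5)$ is injective on $\mathcal V_3(X')$. So these ten points impose independent conditions on $\mathcal V_3$. Moreover, the cubic parts of $\mathcal V_3(X')$ form a five-dimensional space $C$ with nonzero Jacobian determinant. As $\epsilon\to0$, the space $\mathcal V_4(\epsilon X')$ converges to $C\oplus\mathcal H_4$.

Let $Y$ be a generic $13$-tuple, so that $\dim\mathcal H_4(Y)=5$. By Lemma 3.2, it suffices to find two points such that no nonzero member of $C\oplus\mathcal H_4(Y)$ is critical at both.

Choose $p$ generic. By Theorem 2.1, the map $F\mapsto\nabla F(p)$ on $\mathcal H_4(Y)$ has kernel $\mathbb RQ^2$, where $Q$ is the nondegenerate quadratic form vanishing on $(Y,p)$. Write the image as $v^\perp$.

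Next choose $p'$ generic. For each $F$, let $c_F\in C$ be the unique cubic with $\nabla c_F(p')=\nabla F(p')$. The members of $C\oplus\mathcal H_4(Y)$ critical at $\alpha p'$, for $\alpha\ne0$, are the polynomials $F-\alpha c_F$. Consider the determinant of
$$F\longmapsto\nabla F(p)-\alpha\nabla c_F(p).$$
Its derivative at $\alpha=0$ is a nonzero multiple of $v\cdot\nabla c(p)$, where $c=c_{Q^2}\ne0$. It remains to make this number nonzero.

Let $\eta=\nabla(Q^2)(p')$. Since $p'$ is generic and $Q$ is nondegenerate, $\eta$ is orthogonal to none of $p,v,p'$, and $p'\notin\operatorname{span}(p,v)$. Take $g\in GL(\eta^\perp)$, extended to fix $p'$, and replace $X'$ by $g^{-1}X'$. This replaces $c$ by $c\circ g$, and the number becomes $(gv)\cdot\nabla c(gp)$.

If $p$ and $v$ are independent, the pairs $(gp,gv)$ are dense up to rescaling each vector, so the number is nonzero for some $g$. If they are proportional, the vectors $gp$ are dense up to scale, and Euler's identity gives the same conclusion. ∎
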